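# On the optimality of one projection for recovery in generative models with heavy-tailed measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a vector in the range of an $L$-Lipschitz generative model $G:\mathbb R^k\to\mathbb R^d$ from $m$ non-Gaussian measurements passed through an unknown link. Estimators based on Stein's identity need only one projection onto the range, but their guarantees have required independent entries and a subgaussian score. We show that finite Fisher information $J$ is enough. If Gaussian noise is added to the measurement vectors before the score is taken, one projection attains the rate $\sqrt{Jk\log L/m}$, with no independence or moment assumption. We then prove that the factor $J$ cannot be avoided by any algorithm making subexponentially many evaluation, projection or denoising queries to $G$, although exhaustive search avoids it. Knowledge of the density cannot be dropped either. Finally, for the noisy linear link and *every* isotropic measurement distribution with logarithmically many subgaussian moments, we characterize the best rate of such algorithms, up to logarithmic factors and a constant factor in $k$. It is attained by transforming each measurement vector, averaging, and projecting once.

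## 1. Introduction

Let $G$ map latent vectors in $\mathbb R^k$ to signals in $\mathbb R^d$, and let $\beta=G(\theta^*)$ be an unknown signal of unit norm. We observe $m$ independent copies of a pair $(\mathbf x,y)$ obeying the single index model
$$y=f(\langle\mathbf x,\beta\rangle,\xi).\tag{1}$$
The noise $\xi$ is independent of $\mathbf x$, and the measurable link $f$ is unknown. We call the distribution $p$ of $\mathbf x$ the *design*.

When $p$ is known, Wei, Yang & Wang (2019) recover $\beta$ by averaging the scores $S_p(\mathbf x_i)=-\nabla\log p(\mathbf x_i)$ against truncated responses and projecting the average onto the range of $G$. Their responses may be heavy-tailed, with $q>4$ moments. However, the entries of $\mathbf x$ must be i.i.d. and the score must be subgaussian.

There is a reason for this restriction. If the score only has bounded covariance, each $S_p(\mathbf x_i)$ may have a component of size $\sqrt d$ along some point of the range. Such components hide the signal until $m$ is of order $\sqrt d$. For sparse signals one removes them by truncating coordinates, but a generator has exponentially many relevant directions and no preferred basis. Each direction can be handled separately by a robust mean estimator, but then a search over the whole range replaces the projection.

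This raises two questions. What does one projection really require of the design? And can an algorithm that uses the generator many times do better?

### 1.1. Related works

Bora et al. (2017) initiated the theory of compressed sensing with generative models. Kamath et al. (2020) and Liu & Scarlett (2020a) proved information-theoretic lower bounds. For unknown links and Gaussian designs, guarantees are known for the generalized Lasso (Liu & Scarlett, 2020b; Chen et al., 2023), projected gradient descent (Liu & Han, 2022) and a single projection (Plan et al., 2017; Liu & Liu, 2022). Elliptical designs behave similarly (Goldstein et al., 2018), while other designs cause a bias (Ai et al., 2014).

The use of the score to remove this bias goes back to Stoker (1986). Yang et al. (2017) allow heavy-tailed scores for sparse and low-rank signals, and Tian (2026) studies estimated scores in dimension reduction. To our knowledge, the first order result of Wei et al. (2019) remains the most general one, in terms of the design, for generative models with an unknown link.

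For the linear link, Jalal et al. (2020) show that four moments of the design suffice statistically. They take the solution of a nonconvex min-max problem as a primitive. The uniform mean estimator of Bartl & Mendelson (2025) likewise attains Gaussian rates under heavy tails without an efficient implementation. On the negative side, Gupta et al. (2024) prove cryptographic hardness of posterior sampling with diffusion priors, which does not determine a sample size for recovery.

We borrow three ideas. Gupta et al. (2022; 2023) smooth a density in order to estimate its location, and show that the smoothed score is subgamma. Lemma 5.1 is a version of that fact. Our lower bounds hide the signal behind uninformative oracle answers, in the tradition of Nemirovsky & Yudin (1983). The linearization in Section 5.5 adapts Pisier's logarithmic bound on the $K$-convexity constant (Pisier, 1989).

### 1.2. Our contributions

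Write $H=k\log(Lr)$, where $r$ is the radius of the latent ball.

- For every design with Fisher information at most $J$, we give a one-projection estimator with error of order $\sqrt{JH/m}$, divided by the signal strength of the link (Theorems 3.1 and 3.2). The link may be discontinuous, and neither $\mathbf x$ nor $y$ needs a moment.
- For the linear link we show, design by design, that $e^{cH}$ queries to the generator are essentially no better than one projection (Theorem 4.1).
- In high dimension, $\sqrt{JH/m}$ is the optimal black-box rate over designs with Fisher information at most $J$, up to an absolute constant (Theorem 4.2). The statistical rate on the hard designs is $\sqrt{H/m}$, so the Fisher information is a computational cost.
- If the density is unknown, black-box algorithms need $d^{\Omega(1)}$ measurements even when $J=\mathcal O(1)$ and $H=\mathcal O(\log d)$ (Theorem 4.3).

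### 1.3. Notations

We write $\mathcal B^k(r)$ for the Euclidean ball, $\mathcal S^{d-1}$ for the unit sphere, and $\varphi_\sigma$ for the $N(0,\sigma^2\mathbf I)$ density. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. For a finite set $T\subset\mathbb R^d$, let
$$\|\mathbf u\|_T=\max_{\mathbf t\in T}|\langle\mathbf u,\mathbf t\rangle|,\qquad \|\mathbf v\|_T^*=\sup\{\langle\mathbf u,\mathbf v\rangle:\|\mathbf u\|_T\le1\}.$$
A design is isotropic if $\mathbb E\,\mathbf x\mathbf x^T=\mathbf I$. The symbols $\mathbf g,\mathbf g_i$ denote standard Gaussian vectors, $\gamma_i$ standard Gaussian scalars, and $\chi_i$ random signs, all independent unless stated otherwise. The letters $c,C$ denote positive absolute constants that may change between lines. We assume $d\ge2$.

We repeatedly use the following fact. The unit sphere of a subspace $W$ of dimension $s$ has a $1/2$-net $T$ with $|T|\le5^s$, and the orthogonal projection onto $W$ satisfies $\|\mathbf P_W\mathbf u\|_2\le2\max_{\mathbf t\in T}\langle\mathbf u,\mathbf t\rangle$.

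## 2. Model definitions

### 2.1. Smoothed score and Stein's identity

**Assumption 2.1 (Finite Fisher information).** *The design has a density $p$ with $\sqrt p\in W^{1,2}(\mathbb R^d)$, and $\mathbb E[S_p(\mathbf x)S_p(\mathbf x)^T]\preceq J\mathbf I$.*

This assumption is preserved, with the same $J$, by rotations, by mixtures, and by adding an arbitrary independent vector. It covers, for example, independent log-normal entries, whose score is not subgaussian.

For $\sigma>0$, put
$$\tilde{\mathbf x}=\mathbf x+\sigma\mathbf g,\qquad p_\sigma=p*\varphi_\sigma,\qquad S_\sigma=-\nabla\log p_\sigma .$$
Fix a measurable transformation $\psi:\mathbb R\to[-1,1]$ of the response, and let $F(t)=\mathbb E\,\psi(f(t,\xi))$. The *signal strength* is the smoothed average derivative
$$\lambda_\sigma=\mathbb E\big[(F*\varphi_{\sqrt2\sigma})'(\langle\mathbf x,\beta\rangle)\big].$$
We draw $\mathbf g_1,\dots,\mathbf g_m$ after the data are collected, and form
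$$\hat{\mathbf v}=\frac1m\sum_{i=1}^m\psi(y_i)\,S_\sigma(\mathbf x_i+\sigma\mathbf g_i).\tag{2}$$
The pair $(\tilde{\mathbf x},y)$ generally does not follow a single index model, so Stein's identity is no longer exact. The next proposition shows that the resulting bias does not depend on the dimension or on the regularity of the link.

**Proposition 2.1.** *Under Assumption 2.1, for all $\sigma,u>0$ and $\mathbf t\in\mathcal S^{d-1}$,*
$$\mathbb P\Big(\langle\hat{\mathbf v}-\lambda_\sigma\beta,\mathbf t\rangle>4\sigma J+\frac{u}{\sigma m}\Big)\le e^{-u}.$$

**Remark 2.1.** Let $p_\beta$ be the density of $\langle\mathbf x,\beta\rangle$. Then $\lambda_\sigma=-\int F\cdot(p_\beta'*\varphi_{\sqrt2\sigma})$ and $p_\beta'\in L_1$. Hence, as $\sigma\to0$,
$$\lambda_\sigma\to\lambda_0:=\mathbb E[\psi(y)\langle S_p(\mathbf x),\beta\rangle],$$
at a speed that depends only on $F$ and $p_\beta$. If $F'$ is $K$-Lipschitz or $\|p_\beta''\|_{L_1}\le K$, then $|\lambda_\sigma-\lambda_0|\le2K\sigma$.

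Wei et al. (2019) use the coefficient $\lambda=\mathbb Ef'=\mathbb E[y\langle S_p(\mathbf x),\beta\rangle]$. If $\psi(y)$ is $y/\tau$ clipped to $[-1,1]$, then $|\lambda-\tau\lambda_0|\le\sqrt J\,\|y1_{|y|>\tau}\|_{L_2}$. So if $y\in L_2$ and $\lambda>0$, a fixed $\tau$ keeps $\lambda_\sigma$ bounded below for all small $\sigma$. A negative sign can be absorbed into $\psi$.

### 2.2. Black-box access to the generator

Except in Section 3.2, $G:\mathcal B^k(r)\to\mathcal S^{d-1}$ is $L$-Lipschitz with range $\mathcal K$. We write $\Pi(\mathbf u)$ for a nearest point to $\mathbf u$ in $\mathcal K$. Equivalently, it maximizes $\langle\mathbf u,\cdot\rangle$ over $\mathcal K$.

An *instance* consists of $G$, a latent distribution $\pi$, a rule for breaking ties, and $\theta^*$. A *black-box algorithm* sees the data, may be randomized, and has unlimited computing power. It learns about $G$ through adaptive queries of three kinds:

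- *Evaluation:* given $\theta$, return $G(\theta)$ and any derivatives that exist there.
- *Projection:* given $\mathbf u$, return a maximizer $\theta$ of $\langle\mathbf u,G(\theta)\rangle$, together with $G(\theta)$.
- *Denoising:* given $\mathbf u$, return a draw $\theta$ from the law proportional to $e^{\langle\mathbf u,G(\theta)\rangle}\pi(d\theta)$, together with $G(\theta)$.

A denoising query samples the posterior under Gaussian noise of any level, as an ideal diffusion model would. The model includes latent gradient descent on any loss, and projected gradient methods (Shah & Hegde, 2018). It excludes algorithms that inspect the weights of a network.

## 3. Main results on nonlinear links

### 3.1. Theoretical results for Lipschitz generative models

Our estimator is $\hat\beta=\Pi(\hat{\mathbf v})$, with $\hat{\mathbf v}$ as in (2).

**Theorem 3.1.** *Suppose Assumption 2.1 holds. Let $\delta\in(0,Lr]$ and $\eta>0$, and set $H_1=\eta+k\log(4Lr/\delta)$ and $\sigma=\sqrt{H_1/(Jm)}$. If $\lambda_\sigma>0$, then with probability at least $1-e^{-\eta}$,*
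$$\|\hat\beta-\beta\|_2\le\max\Big\{\delta,\ \frac{94}{\lambda_\sigma}\sqrt{\frac{JH_1}{m}}\Big\}.$$

For signal strength bounded below, accuracy $\varepsilon$ therefore needs $m=\mathcal O(Jk\varepsilon^{-2}\log(Lr/\varepsilon))$ measurements.

**Remark 3.1.** Compared with Theorem 3.1 of Wei et al. (2019), the $\psi_2$-norm of the score is replaced by its $L_2$-norm, and independence is dropped. Their generators are not normalized. If instead, as they assume, the rescaled signal $\lambda_\sigma\beta$ lies in the range, the same proof bounds $\|\Pi(\hat{\mathbf v})-\lambda_\sigma\beta\|_2$ by $\max\{\delta,94\sqrt{JH_1/m}\}$.

**Remark 3.2.** For independent entries, $S_\sigma$ is computed by one-dimensional integrals. In general, computing it amounts to Bayes denoising of the design, and we make no claim about that cost.

### 3.2. Theoretical results for ReLU generative models

Now let $G:\mathbb R^k\to\mathbb R^d$ be a ReLU network without offsets, with $n$ layers of width at most $d$. Let $\Pi$ be the projection onto $\mathcal K=G(\mathbb R^k)\cap\mathcal S^{d-1}$.

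**Theorem 3.2.** *Suppose Assumption 2.1 holds. Let $\eta>0$, and set $H_2=\eta+kn\log(2d)$ and $\sigma=\sqrt{H_2/(Jm)}$. If $\lambda_\sigma>0$, then with probability at least $1-e^{-\eta}$,*
$$\|\hat\beta-\beta\|_2\le\frac{32}{\lambda_\sigma}\sqrt{\frac{JH_2}{m}}.$$

## 4. Main results on black-box algorithms

In this section and its proofs, $H=k\log(Lr)$, and we assume
$$Lr\ge100,\qquad C_0\log d\le H\le\min\{m,d\}.$$
Here $C_0\ge100$ is a large absolute constant, and $c_0$ below is a small one. We call a problem *$\varepsilon$-hard* if every algorithm making at most $e^{c_0H}$ queries has, on some instance, error greater than $\varepsilon$ with probability at least $1/2$.

The *linear model* is $y=\langle\mathbf x,\beta\rangle+\xi$ with $\xi\sim N(0,1)$, where the algorithm knows both the link and the design. Its hardness passes to every link that is a function of $\langle\mathbf x,\beta\rangle+\xi$, such as the noisy one-bit link.

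### 4.1. Theoretical results for an arbitrary design

Call $h\in L_2(p;\mathbb R^d)$ an *instrument* if $\mathbb E[h(\mathbf x)\mathbf x^T]=\mathbf I$. For an isotropic design, $\mathbf x$ itself is an instrument, and so is the score under Assumption 2.1. For a random vector $\mathbf U$, define
$$\mathcal W_H(\mathbf U)=\sup_{T\subset\mathcal B^d(1),\ |T|\le e^H}\big(\mathbb E\|\mathbf U\|_T^2\big)^{1/2}.$$
The complexity of the design is
$$\mathcal R_p(m,H)=\inf_{h\text{ instrument}}\mathcal W_H\Big(\frac1m\sum_{i=1}^m\chi_ih(\mathbf x_i)\Big).$$
For isotropic $p$ it is finite, and it is at least $m^{-1/2}$ by the Cauchy–Schwarz inequality.

**Theorem 4.1.** *Consider the linear model with any isotropic design $p$.*

*(a) The problem is $\varepsilon$-hard for*
$$\varepsilon=c\min\Big\{1,\ \frac{\mathcal R_p(m,H/20)}{\log^2d\,\sqrt{\log m}}\Big\}.$$

*(b) If $Lr\ge dm$, there is an instrument $h$, depending only on $(p,m,H)$, such that on every instance $\hat\beta=\Pi\big(\frac1m\sum_iy_ih(\mathbf x_i)\big)$ satisfies*
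$$\mathbb E\|\hat\beta-\beta\|_2\le C\,\big\|\max_{i\le m}|y_i|\big\|_{L_2}\,\mathcal R_p(m,3H).$$

**Remark 4.1.** We have $\|\max_i|y_i|\|_{L_2}\le m^{1/q}\|y\|_{L_q}$ for $q\ge2$. This is $\mathcal O(\sqrt{\log m})$ if the marginals of $\mathbf x$ have subgaussian moments up to order $\log m$. In that case (a) and (b) agree up to a factor $\log^2d\,\log m$ and a constant factor in $H$. No density is required. We do not claim that the optimal instrument is easy to compute.

### 4.2. Necessity of the Fisher information and of the known density

**Theorem 4.2.** *Let $J\in[1,\infty]$, and let $\mathbf z$ be an isotropic vector taking at most $M$ values, where $\log(5M)\le H/20$. The design*
$$\mathbf x=\sqrt{1-1/J}\,\mathbf z+\mathbf g/\sqrt J$$
*is isotropic and has Fisher information at most $J$. Its linear model is $\varepsilon$-hard for*
$$\varepsilon=c\min\Big\{1,\ \sqrt{\frac{JH}{m}},\ \frac1m\sqrt{\frac{dH}{\log(5M)}}\Big\}.$$

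**Remark 4.2.** There is a vector $\mathbf z$ of $4$-wise independent signs taking at most $8d^2$ values (Alon et al., 1986). With this choice and $d\ge Jm\log d$, the lower bound is $c\min\{1,\sqrt{JH/m}\}$.

Theorem 3.1 matches it for every isotropic design satisfying Assumption 2.1, provided $Lr\ge m$. Take $\delta=m^{-1/2}$ and let $\psi(y)$ be $y/4$ clipped to $[-1,1]$. Then $\lambda_\sigma=\frac14\mathbb P(|y+\sqrt2\sigma\gamma_1|<4)\ge c$ by Chebyshev's inequality.

**Remark 4.3.** On the same hard design, exhaustive search attains $C\sqrt{H/m}$ for every $J$. Indeed, $y\langle\mathbf x,\mathbf t\rangle$ has mean $\langle\beta,\mathbf t\rangle$ and variance at most $4$ for unit $\mathbf t$. Take an $m^{-1/2}$-net of $\mathcal K$. By a union bound, median-of-means (see Lugosi & Mendelson, 2019) estimates these means to within $C\sqrt{H/m}$ for all normalized differences $\mathbf t$ of net points. The net point that best fits the estimates in maximum norm is then within $C\sqrt{H/m}$ of $\beta$.

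**Theorem 4.3.** *Let $y=a\langle\mathbf x,\beta\rangle+\xi$ with $\xi\sim N(0,1)$. Suppose the gain $a\in[1/2,2]$ and the design are unknown parts of the instance, and that the design satisfies Assumption 2.1 with $J=17$ and $\sup_{\mathbf t\in\mathcal S^{d-1}}\mathbb E\langle\mathbf x,\mathbf t\rangle^4\le C$. If $m\le cd^{1/3}$, the problem is $1/4$-hard.*

When the density is known, Theorem 3.1 solves all these instances with $\mathcal O(H)$ measurements. The hard design depends on the signal, which a minimax bound over unknown designs permits. We have not optimized the exponent $1/3$.

## 5. Proofs of main results

### 5.1. Proof of Proposition 2.1

Differentiating either factor of $p*\varphi_\sigma$ gives the standard identities
$$S_\sigma(\tilde{\mathbf x})=\mathbb E[S_p(\mathbf x)\mid\tilde{\mathbf x}]=\frac{\mathbb E[\mathbf g\mid\tilde{\mathbf x}]}{\sigma},\qquad \nabla S_\sigma(\tilde{\mathbf x})=\frac{\mathbf I-\operatorname{Cov}(\mathbf g\mid\tilde{\mathbf x})}{\sigma^2}.\tag{3}$$
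Fix $\mathbf t\in\mathcal S^{d-1}$ and let $W=\langle S_\sigma(\tilde{\mathbf x}),\mathbf t\rangle$. By (3), $\mathbb EW^2\le J$ and $\partial_{\mathbf t}W\le\sigma^{-2}$. By Jensen's inequality, $W$ and $\partial_{\mathbf t}W$ have finite moments of all orders.

**Lemma 5.1.** $\mathbb E\cosh(\sigma W)\le1+\sigma^2J$.

*Proof.* Integration by parts against $p_\sigma$ gives
$$\mathbb EW^{2j}=(2j-1)\,\mathbb E[W^{2j-2}\partial_{\mathbf t}W]\le(2j-1)\sigma^{-2}\,\mathbb EW^{2j-2}.$$
Starting from $\mathbb EW^2\le J$, we get $\mathbb E(\sigma W)^{2j}\le(2j-1)!!\,\sigma^2J$ for $j\ge1$. Summing the series gives $\mathbb E\cosh(\sigma W)-1\le(\sqrt e-1)\sigma^2J$. ∎

The next lemma bounds the bias. It rests on the fact that $\tilde{\mathbf x}$ carries little information about any single coordinate of the added noise.

**Lemma 5.2.** $\|\mathbb E\hat{\mathbf v}-\lambda_\sigma\beta\|_2\le\sqrt2\,\sigma J$.

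*Proof.* The function $\bar F=F*\varphi_\sigma$ is smooth and bounded, with bounded derivative. Stein's identity for $p_\sigma$ gives
$$\mathbb E[\bar F(\langle\tilde{\mathbf x},\beta\rangle)S_\sigma(\tilde{\mathbf x})]=\mathbb E[\bar F'(\langle\tilde{\mathbf x},\beta\rangle)]\,\beta=\lambda_\sigma\beta .$$
Hence $\mathbb E\hat{\mathbf v}-\lambda_\sigma\beta=\mathbb E[R\,S_\sigma(\tilde{\mathbf x})]$, where
$$R=\mathbb E[F(\langle\mathbf x,\beta\rangle)\mid\tilde{\mathbf x}]-\bar F(\langle\tilde{\mathbf x},\beta\rangle).$$
Cauchy–Schwarz in each direction bounds the norm of the bias by $\sqrt J\,\|R\|_{L_2}$.

Let $\zeta=\langle\mathbf g,\beta\rangle$, and let $\operatorname{hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The two terms of $R$ integrate the same function $a\mapsto F(\langle\tilde{\mathbf x},\beta\rangle-\sigma a)$, against $P_{\zeta\mid\tilde{\mathbf x}}$ and $P_\zeta$ respectively. Since $|F|\le1$, we have $|R|\le2\operatorname{hel}(P_{\zeta\mid\tilde{\mathbf x}},P_\zeta)$.

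Let $\zeta'$ be an independent copy of $\zeta$. Then
$$\begin{aligned}\mathbb E\operatorname{hel}^2(P_{\zeta\mid\tilde{\mathbf x}},P_\zeta)&=\mathbb E\operatorname{hel}^2(P_{\tilde{\mathbf x}\mid\zeta},P_{\tilde{\mathbf x}})\\&\le\mathbb E\operatorname{hel}^2\big(p(\cdot-\sigma\zeta\beta),\,p(\cdot-\sigma\zeta'\beta)\big)\\&\le\sigma^2\,\mathbb E(\zeta-\zeta')^2\int(\partial_\beta\sqrt p)^2\le\frac{\sigma^2J}{2}.\end{aligned}$$
Both sides of the equality are the squared distance between the joint law of $(\zeta,\tilde{\mathbf x})$ and the product of its marginals. The first inequality uses convexity, and then data processing to remove the independent noise $\sigma(\mathbf g-\zeta\beta)$. The second is the translation bound in $W^{1,2}$. Thus $\|R\|_{L_2}^2\le2\sigma^2J$. ∎

Now let $X=\psi(y)W$. Since $|X|\le|W|$ and $e^a-1-a\le2(\cosh a-1)$, Lemma 5.1 gives
$$\log\mathbb Ee^{\sigma(X-\mathbb EX)}\le\mathbb E[e^{\sigma X}-1-\sigma X]\le2\sigma^2J.$$
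By Chernoff's bound, $\langle\hat{\mathbf v}-\mathbb E\hat{\mathbf v},\mathbf t\rangle\le2\sigma J+u/(\sigma m)$ with probability at least $1-e^{-u}$. Lemma 5.2 completes the proof. ∎

### 5.2. Proofs of Theorems 3.1 and 3.2

Both $\hat\beta$ and $\beta$ are unit vectors, and $\langle\hat{\mathbf v},\hat\beta-\beta\rangle\ge0$. So for every $\lambda>0$,
$$\frac\lambda2\|\hat\beta-\beta\|_2^2\le\langle\hat{\mathbf v}-\lambda\beta,\ \hat\beta-\beta\rangle.\tag{4}$$

*Lipschitz case.* Let $\Lambda=k\log(4Lr/\delta)\ge k\log4$. For $j\ge0$, the range has a $2^{-j}\delta$-net $\mathcal N_j$ with $\log|\mathcal N_j|\le(1+j/2)\Lambda$. Let $T_0$ consist of the normalized nonzero vectors of $\mathcal N_0-\beta$. For $j\ge1$, let $T_j$ consist of those of $\mathcal N_j-\mathcal N_{j-1}$. Then $\log|T_j|\le(j+2)\Lambda$.

Apply Proposition 2.1 on $T_j$ with $u=(2j+3)H_1$, and note that $H_1/(\sigma m)=\sigma J$. Outside an event of probability at most $e^{-\eta}\sum_{j\ge0}e^{-(j+1)\Lambda}\le e^{-\eta}$,
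$$\langle\hat{\mathbf v}-\lambda_\sigma\beta,\mathbf t\rangle\le(2j+7)\sigma J\qquad\text{for all }j\ge0,\ \mathbf t\in T_j.$$
Expand $\hat\beta-\beta$ along the nearest net points to $\hat\beta$. The first increment has length at most $\|\hat\beta-\beta\|_2+\delta$, and the increment at level $j\ge1$ has length at most $3\delta2^{-j}$. So (4) gives
$$\frac{\lambda_\sigma}2\|\hat\beta-\beta\|_2^2\le\sigma J\big(7\|\hat\beta-\beta\|_2+40\delta\big).$$
If $\|\hat\beta-\beta\|_2\ge\delta$, it follows that $\|\hat\beta-\beta\|_2\le94\sigma J/\lambda_\sigma$. ∎

*ReLU case.* Each layer splits a linear region of the preceding layers by at most $d$ hyperplanes, hence into at most $(2d)^k$ regions. The range therefore lies in $(2d)^{kn}$ subspaces of dimension at most $k$, as in Bora et al. (2017). Adjoin $\beta$ to each subspace, and let $T$ be the union of $1/2$-nets of the resulting unit spheres. Then $\log|T|\le4kn\log(2d)$.

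Proposition 2.1 with $u=4H_2$ shows that $\langle\hat{\mathbf v}-\lambda_\sigma\beta,\mathbf t\rangle\le8\sigma J$ on $T$, with probability at least $1-e^{-\eta}$. The right side of (4) is then at most $16\sigma J\|\hat\beta-\beta\|_2$. ∎

### 5.3. A criterion for hardness

Let $s=\lfloor H/100\rfloor$. Our assumptions make $H$ and $s$ larger than any given constant once $C_0$ is large. Given a unit vector $\mathbf e$, write $V=\mathbf e^\perp$. Call a matrix $\Gamma\succeq0$ *flat* if
$$\Gamma\mathbf e=0,\qquad\operatorname{tr}\Gamma=1,\qquad\|\Gamma\|\le1/s.$$

**Lemma 5.3.** *For flat $\Gamma$, there is a set $D_\Gamma\subset V$ of at most $e^{H/30}$ unit vectors such that $\mathbf u^T\Gamma\mathbf u\le8\|\mathbf u\|_{D_\Gamma}^2/s$ for all $\mathbf u$.*

*Proof.* Order an eigenbasis of $V$ by decreasing eigenvalue, and cut it into blocks of size $s$, the last possibly smaller. Let $D_\Gamma$ be the union of $1/2$-nets of the blocks' unit spheres. It has at most $d5^s\le e^{H/30}$ elements.

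The largest eigenvalue in a block is at most the average over the previous block, so these largest eigenvalues sum to at most $2/s$. The component of $\mathbf u$ in each block has norm at most $2\|\mathbf u\|_{D_\Gamma}$. ∎

In particular, $\Gamma_0=\mathbf P_V/(d-1)$ is flat, and
$$\|\mathbf v\|_{D_{\Gamma_0}}^*\le\sqrt{8d/s}\,\|\mathbf v\|_2\qquad(\mathbf v\in V).\tag{5}$$

We now place a set $D$ of decoys in the range of a generator. If the posterior mean of the signal direction lies well inside their symmetric convex hull, the decoys prevent every query from returning the signal.

**Lemma 5.4.** *Let $\Gamma$ be flat, $\alpha\in(0,\pi/2]$, and $D_\Gamma\subset D\subset V\cap\mathcal B^d(1)$ with $|D|\le e^{H/8}$. Let $\mathbf b\in V\setminus\{0\}$ and data $\mathcal D$ be jointly distributed so that, given $\mathcal D$, the vector $\mathbf b$ is Gaussian with mean $\mu$ and covariance at most $\Gamma$. Suppose*
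$$\mathbb P\big(\|\mu\|_D^*\le1/8,\ \|\mathbf b\|_2\ge1/2\big)\ge0.9.\tag{6}$$
*Put $\bar{\mathbf b}=\mathbf b/\|\mathbf b\|_2$ and $\beta=\cos\alpha\,\mathbf e+\sin\alpha\,\bar{\mathbf b}$. Then one can build an instance with signal $\beta$, from $\mathbf b$ and independent randomness, such that any algorithm given $\mathcal D$ and $e^{c_0H}$ queries has*
$$\mathbb P\big(\|\hat\beta-\beta\|_2\le\tfrac14\sin\alpha\big)\le0.2.$$

*Proof. Construction.* Let $\theta_1,\dots,\theta_N$ be a maximal $3\alpha/L$-separated subset of $\mathcal B^k(r/2)$. By volume, $N\ge(Lr/10)^k\ge e^{H/2}$. Let $\pi$ be uniform on these points. Call the closed ball of radius $\alpha/L$ around $\theta_j$ *cell $j$*. Given unit labels $\mathbf w_j\in V$, define a generator on cell $j$ by
$$\theta\mapsto\cos\tau\,\mathbf e+\sin\tau\,\mathbf w_j,\qquad\tau=\alpha-L\|\theta-\theta_j\|_2,$$
and let it equal $\mathbf e$ elsewhere. This map is $L$-Lipschitz. A projection query $\mathbf u$ is answered, by a fixed rule, with an optimal point in the first cell that maximizes $\langle\mathbf u,\mathbf w_j\rangle$.

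Give each vector $\pm\mathbf t/\|\mathbf t\|_2$, for $\mathbf t\in D\setminus\{0\}$, as label to $\lceil e^{H/8}\rceil$ of the first cells. At least $N/2$ cells remain, and we call them free. Label the free cells with independent copies of $\bar{\mathbf b}$, and call the resulting generator $G_0$. Finally, choose a free cell $j^*$ uniformly and replace its label by $\bar{\mathbf b}$. This defines $G$, and $G(\theta_{j^*})=\beta$.

*A reference run.* Run the algorithm on $\mathcal D$ with $G_0$ in place of $G$. This run is independent of $j^*$, and it is conditionally independent of $\mathbf b$ given $\mathcal D$. Each query involves at most one cell, namely the one containing the queried or returned latent point. That cell is $j^*$ with probability at most $2e^{-H/2}$.

Call $\mathbf u$ *revealing* if $\langle\mathbf u,\bar{\mathbf b}\rangle>\frac12\|\mathbf u\|_D$. On the event in (6), this implies $\langle\mathbf u,\mathbf b-\mu\rangle>\frac18\|\mathbf u\|_D$. For each query vector of the reference run, and for its output, the latter inequality has probability at most $e^{-s/1024}$, by Lemma 5.3 and the Gaussian tail bound.

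*Coupling.* Consider a query that does not involve $j^*$ and is not revealing.

- If it is an evaluation, $G$ and $G_0$ give the same answer.
- If it is a projection, they also agree, because an earlier decoy cell is at least as good as cell $j^*$ of $G$.
- If it is a denoising query, the two laws agree conditionally on avoiding $j^*$. Under $G$, cell $j^*$ has probability at most $e^{-H/8}$, because the best decoy fills at least $e^{H/8}$ cells. So the answers can be coupled except with this probability.

Hence the two runs coincide and have a non-revealing output, except with probability
$$0.1+(e^{c_0H}+1)\big(2e^{-H/2}+e^{-s/1024}+e^{-H/8}\big)\le0.2.$$
An output within $\frac14\sin\alpha$ of $\beta$ has $\langle\hat\beta,\bar{\mathbf b}\rangle\ge\frac34\sin\alpha$ and $\|\hat\beta\|_D\le\frac54\sin\alpha$, so it is revealing. ∎

The free cells carry all but a fraction $4e^{-H/4}$ of $\pi$. The hard signal is thus essentially a typical draw from the generator.

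**Lemma 5.5.** *Let $p$ be isotropic, $\Gamma$ flat, $\varepsilon\in(0,1]$, and $D\subset V\cap\mathcal B^d(1)$ with $|D|\le e^{H/10}$. Put $\mathbf Z_\Gamma=\sum_{i=1}^m\gamma_i\Gamma\mathbf x_i$. If*
$$\varepsilon\,\big\|\,\|\mathbf Z_\Gamma\|_D^*\,\big\|_{L_2}\le1/100,\tag{7}$$
*then the linear model is $\varepsilon/4$-hard.*

*Proof.* Adjoin $D_\Gamma$ to $D$, which preserves (7). Let $\sin\alpha=\varepsilon$ and $\mathbf b\sim N(0,\Gamma)$. Let $\mathbf A$ have rows $\mathbf x_i$. The responses are $\cos\alpha\,\mathbf A\mathbf e+\varepsilon\mathbf A\bar{\mathbf b}+\boldsymbol\xi$, and the first term is known.

Replace $\bar{\mathbf b}$ by $\mathbf b$ in the responses. This changes the joint law of $\mathbf b$ and the data, in total variation, by at most
$$\frac\varepsilon2\,\mathbb E\|\mathbf A(\mathbf b-\bar{\mathbf b})\|_2\le\frac\varepsilon2\sqrt{m\,\mathbb E(\|\mathbf b\|_2^2-1)^2}\le\varepsilon\sqrt m\,\|\Gamma\|_F\le0.01.$$
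The last step uses $m\|\Gamma\|_F^2=\mathbb E\|\mathbf Z_\Gamma\|_2^2$, the bound $\|\cdot\|_2\le\|\cdot\|_D^*$, and (7).

After the replacement, the posterior of $\mathbf b$ is Gaussian with covariance at most $\Gamma$. Its mean is $\mu=\varepsilon\Gamma\mathbf A^T\mathbf c$, where
$$\mathbf c=\mathbf K^{-1}(\varepsilon\mathbf A\mathbf b+\boldsymbol\xi),\qquad\mathbf K=\mathbf I+\varepsilon^2\mathbf A\Gamma\mathbf A^T.$$
Given $\mathbf A$, the vector $\mathbf c$ is centered Gaussian with covariance $\mathbf K^{-1}\preceq\mathbf I$. Adding an independent Gaussian vector to make the covariance $\mathbf I$, and using Jensen's inequality, we get
$$\mathbb E\|\mu\|_D^*\le\varepsilon\,\mathbb E\|\mathbf Z_\Gamma\|_D^*\le0.01.$$
Also $\mathbb P(\|\mathbf b\|_2<1/2)\le4/s$ by Chebyshev's inequality. So (6) holds. By Lemma 5.4, the average success probability in the true model is at most $0.21$, and some instance has success probability below $1/2$. ∎

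### 5.4. Proof of Theorem 4.2

The bound on the Fisher information follows from $S_p(\mathbf x)=\sqrt J\,\mathbb E[\mathbf g\mid\mathbf x]$.

Let $s'=\lfloor H/(20\log(5M))\rfloor$, so that $1\le s'\le m$. For each $s'$-tuple of values of $\mathbf P_V\mathbf z$, take a $1/2$-net of the unit sphere of its span. Let $D$ be the union of these nets and $D_{\Gamma_0}$. Then $|D|\le(5M)^{s'}+e^{H/30}\le e^{H/10}$.

Split the sample into $\lceil m/s'\rceil$ groups of size at most $s'$. The sum of $\gamma_i\mathbf P_V\mathbf z_i$ over a group lies in one of the spans. Its dual norm is therefore at most twice its Euclidean norm, and so at most $2\sqrt{s'd}$ in $L_2$. Using (5) for the Gaussian part of the design,
$$\big\|\,\|\mathbf Z_{\Gamma_0}\|_D^*\,\big\|_{L_2}\le\frac{2\lceil m/s'\rceil\sqrt{s'd}+\sqrt{8d/s}\,\sqrt{md/J}}{d-1}\le C\Big(\frac m{\sqrt{s'd}}+\sqrt{\frac m{JH}}\Big).$$
Lemma 5.5 gives the claim. ∎

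### 5.5. Proof of Theorem 4.1

**Part (a).** Write $\mathcal W=\mathcal W_{H/20}$ and $\mathcal R(h)=\mathcal W(m^{-1}\sum_i\chi_ih(\mathbf x_i))$. The seminorm $\mathcal W$ is bounded by $(\mathbb E\|\cdot\|_2^2)^{1/2}$ and does not increase under conditional expectation. It also satisfies $\mathcal W(\mathbf B\mathbf U)\le\|\mathbf B\|\,\mathcal W(\mathbf U)$ for a fixed matrix $\mathbf B$.

Fix $\varepsilon\in(0,1]$, and suppose that (7) fails for every admissible choice of $\mathbf e$, $\Gamma$ and $D$. We will construct an instrument with
$$\mathcal R(h)\le C\varepsilon\log^2d\,\sqrt{\log m}.\tag{8}$$
This proves (a). Indeed, if the right side of (8) is less than $\mathcal R_p(m,H/20)$, then some choice satisfies (7), and Lemma 5.5 applies.

By (5), the failure of (7) for $(\Gamma_0,D_{\Gamma_0})$ already gives
$$\varepsilon\ge c\sqrt{H/m}.\tag{9}$$

*Step 1: one statistic for all decoy sets.* Fix a flat $\Gamma$ and put $a=1/(100\varepsilon)$. Work in the Hilbert space of square integrable $V$-valued functions of $\omega_i=(\mathbf x_i,\gamma_i)$, $i\le m$, with norm $|\mathbf U|=(\mathbb E\|\mathbf U\|_2^2)^{1/2}$. For an admissible $D$ containing an orthonormal basis of $V$, let
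$$\mathcal C_D=\big\{\mathbf U:\ \mathbb E\|\mathbf U\|_D^2\le1,\ \ \mathbb E\langle\mathbf U,\mathbf Z_\Gamma\rangle\ge a\big\}.$$
This set is closed and convex, and its elements satisfy $|\mathbf U|^2\le d$. It is nonempty by duality, because (7) fails. Let $\mathbf U_D$ be its element of least norm.

Start with $D$ equal to an orthonormal basis of $V$. If $\mathcal W(\mathbf U_D)>2$, choose $T\subset V\cap\mathcal B^d(1)$ with $|T|\le e^{H/20}$ and $\mathbb E\|\mathbf U_D\|_T^2>4$, and pass to $D'=D\cup T$. Since $\mathbb E\|\mathbf U_{D'}\|_T^2\le1$, we have $|\mathbf U_{D'}-\mathbf U_D|>1$. Since $\mathcal C_{D'}\subset\mathcal C_D$, minimality gives
$$|\mathbf U_{D'}|^2\ge|\mathbf U_D|^2+|\mathbf U_{D'}-\mathbf U_D|^2>|\mathbf U_D|^2+1.$$
The procedure therefore stops within $d$ steps. All sets used are admissible, because $d+(d+1)e^{H/20}\le e^{H/10}$. We obtain $\mathbf U$ with
$$\mathcal W(\mathbf U)\le2,\qquad|\mathbf U|\le\sqrt d,\qquad\mathbb E\langle\mathbf U,\mathbf Z_\Gamma\rangle\ge a.$$
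By uniqueness of the element of least norm, $\mathbf U$ is symmetric in $\omega_1,\dots,\omega_m$.

*Step 2: linearization.* Let $\mathbf U=\sum_j\mathbf U^{(j)}$ be the orthogonal Hoeffding decomposition by order. Its first order term is
$$\mathbf U^{(1)}=\sum_i\phi(\omega_i),\qquad\phi(\omega_1)=\mathbb E[\mathbf U\mid\omega_1]-\mathbb E\mathbf U.$$
For $\rho\in[0,1]$, the sum $\sum_j\rho^j\mathbf U^{(j)}$ is the average of $\mathbb E[\mathbf U\mid\omega_i,\,i\in I]$ over a random set $I$ that contains each index independently with probability $\rho$. Its seminorm $\mathcal W$ is therefore at most $2$.

Let $\ell=\lceil\log_2d\rceil$. For $\rho\le1/2$, the terms with $j>\ell$ have total norm at most $2^{-\ell}\sqrt d\le1$. So the polynomial $Q(\rho)=\sum_{j\le\ell}\rho^j\mathbf U^{(j)}$ satisfies $\mathcal W(Q(\rho))\le3$ on $[0,1/2]$.

Markov's polynomial inequality states that $|q'(0)|\le4\ell^2\max_{[0,1/2]}|q|$ for real polynomials $q$ of degree at most $\ell$. Applying it to linear functionals of $Q$, and using the Hahn–Banach theorem, gives
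$$\mathcal W(\mathbf U^{(1)})\le12\ell^2.$$

Define $h_\Gamma(\mathbf x)=(m/a)\,\mathbb E_\gamma[\gamma\,\phi(\mathbf x,\gamma)]$. Since $\mathbf Z_\Gamma$ is a sum of independent centered terms,
$$\mathbb E\langle h_\Gamma(\mathbf x),\Gamma\mathbf x\rangle=a^{-1}\mathbb E\langle\mathbf U,\mathbf Z_\Gamma\rangle\ge1.$$
Next, $m^{-1}\sum_i\chi_ih_\Gamma(\mathbf x_i)=a^{-1}\mathbb E_\gamma\sum_i\chi_i\gamma_i\phi(\omega_i)$. Apply, in this order, Minkowski's inequality, the contraction principle in $\chi$, Cauchy–Schwarz in $\gamma$, and symmetrization. This gives
$$\mathcal R(h_\Gamma)\le\frac2a\,\big\|\max_i|\gamma_i|\big\|_{L_2}\,\mathcal W(\mathbf U^{(1)})\le C\varepsilon\log^2d\,\sqrt{\log m}=:R.$$

*Step 3: removing flatness.* Let $\Gamma\succeq0$ be any matrix of trace one, and let $\mathbf P$ project onto its top $2s$ eigenvectors.

If $\operatorname{tr}(\mathbf P\Gamma)\ge1/2$, take $h(\mathbf x)=2\mathbf P\mathbf x$. Then $\mathcal R(h)\le2\sqrt{2s/m}\le C\varepsilon$ by (9).

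Otherwise, $\Gamma'=(\mathbf I-\mathbf P)\Gamma/\operatorname{tr}((\mathbf I-\mathbf P)\Gamma)$ is flat, with $\mathbf e$ the top eigenvector of $\Gamma$. Take $h=2(\mathbf I-\mathbf P)h_{\Gamma'}$.

In both cases, after enlarging the constant in $R$,
$$\mathbb E\langle h(\mathbf x),\Gamma\mathbf x\rangle\ge1,\qquad\mathcal R(h)\le2R.\tag{10}$$

*Step 4: one instrument for all $\Gamma$.* Let $\mathcal M$ be the convex set of symmetric parts of the matrices $\mathbb E[h(\mathbf x)\mathbf x^T]$, over all $h\in L_2(p;\mathbb R^d)$ with $\mathcal R(h)\le2R$. Suppose $\mathcal M$ misses the open convex set $\{\mathbf M:\mathbf M\succ\mathbf I/2\}$. A separating hyperplane then gives $\Gamma\succeq0$ of trace one with $\operatorname{tr}(\Gamma\mathbf M)\le1/2$ on $\mathcal M$, which contradicts (10).

Hence some $h$ with $\mathcal R(h)\le2R$ has a matrix $\mathbf B=\mathbb E[h(\mathbf x)\mathbf x^T]$ whose symmetric part exceeds $\mathbf I/2$. Then $\|\mathbf B^{-1}\|\le2$, and $\mathbf B^{-1}h$ is an instrument satisfying (8).

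**Part (b).** Choose $h$ attaining $\mathcal R_p(m,3H)$ within a factor of two. Let $\hat{\mathbf v}=m^{-1}\sum_iy_ih(\mathbf x_i)$, so that $\mathbb E\hat{\mathbf v}=\beta$.

Take a $\delta$-net $\mathcal N$ of $\mathcal K$ with $\delta=1/(dm)$ and $|\mathcal N|\le(3Lr\,dm)^k$. Let $T$ consist of the coordinate vectors and the normalized nonzero vectors of $\mathcal N-\beta$. Then $|T|\le e^{3H}$. With $\Delta=\|\hat{\mathbf v}-\beta\|_T$, inequality (4) gives
$$\tfrac12\|\hat\beta-\beta\|_2^2\le\Delta\big(\|\hat\beta-\beta\|_2+\delta+\sqrt d\,\delta\big).$$
Hence $\|\hat\beta-\beta\|_2\le4\Delta+1/m$. Symmetrization, contraction and Cauchy–Schwarz give
$$\mathbb E\Delta\le4\,\big\|\max_i|y_i|\big\|_{L_2}\,\mathcal R_p(m,3H).$$
The term $1/m$ is absorbed because $\mathcal R_p\ge m^{-1/2}$. ∎

### 5.6. Proof of Theorem 4.3

We tilt a design so that its Gaussian part cancels from the posterior mean. Let $\mathbf e$ be the first coordinate vector and $d'=d-1$. Under a base law, let $\mathbf z$ be the sign vector of Remark 4.2 and $\mathbf g$ an independent standard Gaussian vector. Set
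$$\mathbf x=\mathbf z+\mathbf g,\qquad\mathbf x'=\mathbf z+2\mathbf g.$$
For $\mathbf b\in V$, let $P_{\mathbf b}$ have density $e^{-\langle\mathbf x',\mathbf b\rangle^2/2}/\kappa(\mathbf b)$ with respect to the base law. By Jensen's inequality, $e^{-5\|\mathbf b\|_2^2/2}\le\kappa(\mathbf b)\le1$. The design is the law of $\mathbf x$ under $P_{\mathbf b}$.

Suppose $\|\mathbf b\|_2\le2$. The density of $P_{\mathbf b}$ is then at most $e^{10}$, so the fourth moments of the marginals are bounded. Given $\mathbf z$, the vector $\mathbf x$ is Gaussian with precision matrix $\mathbf I+4\mathbf b\mathbf b^T\preceq17\mathbf I$. So Assumption 2.1 holds with $J=17$.

Draw $\mathbf b$ with density proportional to $\kappa(\mathbf b)^m$ with respect to $N(0,\Gamma_0)$. The normalizing constant is at least $e^{-5m/2}$, again by Jensen's inequality. Hence $\|\mathbf b\|_2\in[1/2,2]$ except with probability $2e^{5m/2-cd}$.

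Draw $(\mathbf z_i,\mathbf g_i)$ independently from $P_{\mathbf b}$, and set $y_i=\langle\mathbf x_i,\mathbf b\rangle+\xi_i$. This is the stated model with $\beta=\bar{\mathbf b}$ and $a=\|\mathbf b\|_2$. We give the algorithm all of $\mathcal D=(\mathbf z_i,\mathbf g_i,y_i)_{i\le m}$.

The factors $\kappa(\mathbf b)$ cancel in the posterior, which is therefore Gaussian with covariance at most $\Gamma_0$. Let $\mathbf B$ have the $2m$ rows $\mathbf P_V\mathbf x_1,\dots,\mathbf P_V\mathbf x_m,\mathbf P_V\mathbf x_1',\dots,\mathbf P_V\mathbf x_m'$. The posterior mean is
$$\mu=\frac1{d'}\mathbf B^T\Big(\mathbf I+\frac{\mathbf B\mathbf B^T}{d'}\Big)^{-1}\begin{pmatrix}\mathbf y\\0\end{pmatrix}.$$
Define $\mathbf E$ by
$$\mathbf I+\frac{\mathbf B\mathbf B^T}{d'}=\begin{pmatrix}3\mathbf I&3\mathbf I\\3\mathbf I&6\mathbf I\end{pmatrix}+\mathbf E .$$
The block matrix maps $\mathbf c=(2\mathbf y/3,-\mathbf y/3)$ to $(\mathbf y,0)$. Since $2\mathbf x_i-\mathbf x_i'=\mathbf z_i$,
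$$\mu=\frac1{3d'}\sum_iy_i\mathbf P_V\mathbf z_i-\frac1{d'}\mathbf B^T\Big(\mathbf I+\frac{\mathbf B\mathbf B^T}{d'}\Big)^{-1}\mathbf E\mathbf c.$$
By the singular value decomposition, the matrix multiplying $\mathbf E\mathbf c$ has norm at most $1/(2\sqrt{d'})$.

Let $D$ consist of $D_{\Gamma_0}$ and the at most $8d^2$ values of $\mathbf P_V\mathbf z/\sqrt{d'}$. Using (5),
$$\|\mu\|_D^*\le\frac{\|\mathbf y\|_1}{\sqrt d}+\|\mathbf E\|_F\|\mathbf y\|_2.$$
Each entry of $\mathbf E$ involves at most two samples and has second moment at most $C/d$ under the base law. So for $\|\mathbf b\|_2\le2$,
$$\mathbb E\big[\|\mathbf E\|_F^2\mid\mathbf b\big]\le Cm^2/d,\qquad\mathbb E\big[\|\mathbf y\|_2^2\mid\mathbf b\big]\le Cm,$$
and therefore $\mathbb E[\|\mu\|_D^*\mid\mathbf b]\le Cm^{3/2}/\sqrt d$.

For $m\le cd^{1/3}$, condition (6) follows. Lemma 5.4 with $\alpha=\pi/2$ bounds the success probability by $0.2$. It remains below $1/2$ after conditioning on $\|\mathbf b\|_2\in[1/2,2]$, which proves the theorem. ∎

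## 6. Conclusions

Gaussian smoothing truncates a score in all directions at once. It lets one projection recover a generated signal under any known design with finite Fisher information. In high dimension, the resulting factor $J$ in the sample size is optimal among black-box algorithms, and these algorithms need to know the density. For the noisy linear link, one projection of a suitable average is nearly optimal for each design separately.

Our lower bounds count queries, so they do not cover algorithms that exploit the weights of a network. We have not treated links with zero first order signal, such as phase retrieval. It also remains open to extend Theorem 4.1 to unknown links and to remove its logarithmic factors.
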